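# Transient bounds from two stability radii: sharp limits for complex and real structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured $\varepsilon$-stability radius $\delta_\varepsilon$ of Guglielmi and Lubich is at least $\varepsilon_\star-\varepsilon$, where $\varepsilon_\star$ is the unstructured stability radius. We determine how far this bound can be improved when the structured stability radius $\delta_\star$ is also known, with perturbations measured in the Frobenius norm. For complex-linear structures we find the exact minimum of $\delta_\varepsilon$ for all admissible $\varepsilon,\varepsilon_\star,\delta_\star$ and every dimension $n\ge2$. It comes from a sharp form of Carleman's resolvent inequality and yields dimension-free transient bounds. For real-linear structures with $\delta_\star\ge\kappa\varepsilon_\star$, where $\kappa\ge2$ and $\varepsilon/\varepsilon_\star$ are fixed, the largest relative improvement that can be guaranteed is $\mathrm e^{-\Theta(n)}$. Finally, with no restriction on the dimension or the norm of the matrix, we characterize all limits of the curves that relate $\varepsilon$ to $\delta$. Each of them can be approximated by perturbing a single real entry.

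**Key words.** structured $\varepsilon$-stability radius, stability radius, pseudospectrum, transient bound, Carleman inequality

**AMS subject classifications.** 15A18, 15A45, 47A10, 93D09

## 1. Introduction

> *Resolvent estimates for linear operators on Hilbert spaces have a comparatively long history …*
> O. F. Bandtlow (2004), section 1

> *Any nonincreasing convergence curve is possible for GMRES.*
> A. Greenbaum, V. Pták and Z. Strakoš (1996), title

### 1.1. Unstructured and structured stability radii

Let $\mathbb H$ be the closed right half-plane. Throughout, $A\in\mathbb C^{n\times n}$ is Hurwitz, that is, it has no eigenvalue in $\mathbb H$. A *structure* $\mathcal S$ is a real-linear or complex-linear subspace of $\mathbb C^{n\times n}$. The two classical radii are (see [11])
$$
\varepsilon_\star=\min_{\lambda\in\mathbb H}\sigma_{\min}(\lambda I-A),
$$
$$
\delta_\star=\inf\{\|\Delta\|_F:\ \Delta\in\mathcal S,\ A+\Delta\text{ has an eigenvalue of positive real part}\}.
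$$
They satisfy $0<\varepsilon_\star\le\delta_\star\le\infty$, and their ratio can be arbitrarily large.

### 1.2. Structured $\varepsilon$-stability radius and trade-off curve

Guglielmi and Lubich [8] study the quantities
$$
\varepsilon_\delta=\min_{\Delta\in\mathcal S,\ \|\Delta\|_F\le\delta}\ \min_{\lambda\in\mathbb H}\sigma_{\min}(\lambda I-A-\Delta),
\qquad
\delta_\varepsilon=\sup\{\delta:\varepsilon_\delta\ge\varepsilon\}.
$$
For $0<\varepsilon<\varepsilon_\star$, the number $\delta_\varepsilon$ is their *structured $\varepsilon$-stability radius*. We call $\delta\mapsto\varepsilon_\delta$, $\delta\ge0$, the *trade-off curve* of $(A,\mathcal S)$. By [8, Proposition 2.2], if $\varepsilon_\delta>0$, then the solutions of $y'=(A+\Delta)y+f$, $y(0)=0$, satisfy
$$
\|y\|_{L^2(0,\infty)}\le\varepsilon_\delta^{-1}\|f\|_{L^2(0,\infty)}
\qquad(\Delta\in\mathcal S,\ \|\Delta\|_F\le\delta).\tag{1.1}
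$$

The algorithm of [8] uses local optimization, so it guarantees only upper bounds for $\delta_\varepsilon$. To apply (1.1) one needs a lower bound. The one given in [8, section 8.1] ignores the structure:
$$
\delta_\varepsilon\ge\varepsilon_\star-\varepsilon,
\qquad\text{equivalently}\qquad
\varepsilon_\delta\ge\varepsilon_\star-\delta.\tag{1.2}
$$
It gives nothing for $\varepsilon_\star\le\delta<\delta_\star$. This raises two questions:

- How far can (1.2) be improved when $\delta_\star$ is known?
- Which trade-off curves can occur?

*We answer the first question exactly for complex-linear structures. For real-linear structures with $\delta_\star\ge2\varepsilon_\star$ we answer it up to constants in an exponent. We answer the second question up to taking limits.*

### 1.3. Complex structures and Carleman's inequality

For complex-linear $\mathcal S$, the first question reduces to maximizing $\|(I-K)^{-1}\|_2$ subject to $\|K\|_F\le r$ and $\rho(K)\le\theta<1$, where $\rho$ is the spectral radius.

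Upper bounds for this maximum follow from the inequalities of Carleman [3], Henrici [10], Gil' [6] and Bandtlow [1]; see [9] for later developments. For $\theta=0$, the classical determinant argument is essentially sharp. For $\theta=1/2$, Carleman's inequality combined with Schur's gives $\exp(cr^2+O(1))$ with $c\approx1.27$, and the Hilbert–Schmidt bound of [1, 6] gives $c=2$. Exact results are known when the spectral norm is constrained instead [4, 15].

Theorem 3.2 gives the exact maximum for all $n$, $r$ and $\theta$, which we have not found in the literature for $\theta>0$. In particular, the optimal constant above is $c=2/\mathrm e\approx0.74$. Theorem 4.1 deduces the least possible value of $\delta_\varepsilon$.

### 1.4. Real structures

It is well known that real stability radii can be misleading about resolvent norms [11]. We quantify this. Suppose that $\delta_\star\ge2\varepsilon_\star$, and take $\delta=\varepsilon_\star$, where (1.2) becomes void. The worst possible value of $\varepsilon_\star/\varepsilon_\delta$ turns out to be

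- $\sqrt6+\sqrt2$ for complex-linear structures, in every dimension $n\ge2$;
- $\mathrm e^{\Theta(n)}$ for real-linear structures, and in particular finite.

We also show that the pointwise limits of trade-off curves are exactly the nonnegative nonincreasing functions $f$ for which $f(\delta)^2-\delta^2$ is concave. This is a result in the spirit of [7].

Our examples work simultaneously for all *corner structures*, by which we mean real-linear spaces with
$$
e_ne_1^T\in\mathcal S\subset\mathbb R^{n\times n}.
$$
These include $\mathbb R^{n\times n}$, the real Toeplitz matrices, and every real sparsity pattern containing the position $(n,1)$. No bound on $\|A\|$ is imposed anywhere in this paper, and the real examples have large norm.

### 1.5. Outline

Section 2 collects two elementary facts. Section 3 proves the sharp resolvent inequality, and section 4 applies it to complex structures. Section 5 characterizes the limits of trade-off curves. Section 6 treats real structures in fixed dimension. Section 7 compares the two cases in an example.

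## 2. Two properties shared by all structures

The first lemma uses the scaling argument familiar from the structured singular value [5].

**Lemma 2.1 (Reduction to the resolvent times the perturbation).** *Let $\Delta\in\mathcal S$ with $\|\Delta\|_F\le\delta$, and put $K(\lambda)=(\lambda I-A)^{-1}\Delta$. For $\lambda\in\mathbb H$,*
$$
\|K(\lambda)\|_F\le\delta/\varepsilon_\star,\qquad
\sigma_{\min}(\lambda I-A-\Delta)\ge\varepsilon_\star\,\sigma_{\min}(I-K(\lambda)).
$$
*If $\operatorname{Re}\lambda>0$, every real eigenvalue of $K(\lambda)$ has modulus at most $\delta/\delta_\star$. If $\mathcal S$ is complex-linear, then $\rho(K(\lambda))\le\delta/\delta_\star$ on all of $\mathbb H$.*

*Proof.* The displayed bounds follow from $\|(\lambda I-A)^{-1}\|_2\le1/\varepsilon_\star$ and $\lambda I-A-\Delta=(\lambda I-A)(I-K)$.

If $Kv=\mu v$ with $\mu\ne0$, then $(A+\Delta/\mu)v=\lambda v$. When $\operatorname{Re}\lambda>0$ and $\Delta/\mu\in\mathcal S$, this forces $\delta/|\mu|\ge\delta_\star$. The bound on $\rho$ extends to the imaginary axis by continuity. ∎

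The second lemma adapts a standard property of squared distance functions; compare the proof of [13, Theorem 1.5].

**Lemma 2.2 (Concavity).** *The trade-off curve is nonincreasing and 1-Lipschitz, and $\varepsilon_\delta^2-\delta^2$ is concave on $[0,\infty)$.*

*Proof.* Monotonicity is clear. The number $\varepsilon_\delta$ is the infimum of $\|(\lambda I-A)v-\delta Ev\|$ over $\lambda\in\mathbb H$, unit vectors $v$, and $E\in\mathcal S$ with $\|E\|_F\le1$. Since $\|Ev\|\le1$, each of these functions of $\delta$ is 1-Lipschitz, and its square minus $\delta^2$ is concave. Both properties pass to the infimum. ∎

## 3. Sharp resolvent bound for given Frobenius norm and spectral radius

### 3.1. The extremal function

Fix $0\le\theta<1$ and write $d=1-\theta$. For $x\ge0$ define
$$
h_\theta(x)=\min_{t\ge d}\bigl(1-2t+t^2\mathrm e^{2x}\bigr)=
\begin{cases}
1-\mathrm e^{-2x},&\mathrm e^{-2x}\ge d,\\
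1-2d+d^2\mathrm e^{2x},&\mathrm e^{-2x}\le d.
\end{cases}
$$
The minimum is attained at $t=\max(d,\mathrm e^{-2x})$. The function $h_\theta$ is continuously differentiable, with
$$
h_\theta(0)=0,\qquad h_\theta'(x)=2d\,\mathrm e^{2|x-x_0|},\qquad x_0=\tfrac12\log(1/d).\tag{3.1}
$$
For $n\ge2$ and $0<s\le d$ put
$$
\boxed{\ \Phi_n(s,\theta)=s^2+2\theta-1+\min_{m\in\{1,\dots,n-1\}}m\,h_\theta\Bigl(\frac1m\log\frac{1-\theta}{s}\Bigr).\ }\tag{3.2}
$$

For fixed $m$ and $s<d$, the $s$-derivative of the right-hand side is at most $2s-2d/s<0$. Hence $\Phi_n(\cdot,\theta)$ decreases strictly and continuously from $\infty$ to $\Phi_n(d,\theta)=\theta^2$. For $r\ge\theta$, let $s_n(r,\theta)\in(0,d]$ be the unique solution of $\Phi_n(s,\theta)=r^2$.

**Lemma 3.1 (Equal splitting).** *For $L\ge0$,*
$$
\min\Bigl\{\sum_{j=1}^Nh_\theta(z_j):\ z_j\ge0,\ \sum_{j=1}^Nz_j=L\Bigr\}
=\min_{1\le m\le N}m\,h_\theta(L/m).
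$$

*Proof.* Since $h_\theta(0)=0$, it suffices to find a minimizer whose positive coordinates are equal. At any minimizer, $h_\theta'$ takes the same value at all positive coordinates. If two of them differ, then by (3.1) they are $x_0\pm a$ for some $a>0$.

The symmetry of $h_\theta'$ gives $h_\theta(x_0+a)+h_\theta(x_0-a)=2h_\theta(x_0)$. Replacing both coordinates by their mean $x_0>0$ therefore gives another minimizer. All of its positive coordinates satisfy $h_\theta'=2d$, so they all equal $x_0$. ∎

### 3.2. The inequality and its extremizers

**Theorem 3.2 (Sharp Carleman-type inequality).** *Let $n\ge2$, $0\le\theta<1$ and $r\ge\theta$. Every $K\in\mathbb C^{n\times n}$ with $\|K\|_F\le r$ and $\rho(K)\le\theta$ satisfies*
$$
\|(I-K)^{-1}\|_2\le1/s_n(r,\theta).
$$
*Equality holds for a real upper triangular matrix with $\|K\|_F=r$ and $\rho(K)=\theta$.*

*Proof.* By Schur's theorem we may assume that $M=I-K$ is upper triangular, with a diagonal entry of least modulus in the first position. Thus $t_j=|M_{jj}|$ satisfies $d\le t_1\le t_j$.

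Let $M_j$ be the leading $j\times j$ block of $M$, and put $\tau_j=\sigma_{\min}(M_j)$. Since $M_{j-1}^{-1}$ is a submatrix of $M_j^{-1}$,
$$
t_1=\tau_1\ge\dots\ge\tau_n=:s.
$$
If $s\ge d$, there is nothing to prove. For $s<d$ we show that $\|K\|_F^2\ge\Phi_n(s,\theta)$, which implies $s\ge s_n(r,\theta)$.

(i) *One column.* Write
$$
M_j=\begin{pmatrix}M_{j-1}&b_j\\0&M_{jj}\end{pmatrix},\qquad
N_j=\begin{pmatrix}\tau_{j-1}&-\|b_j\|\\0&t_j\end{pmatrix}.
$$
The norms of the four blocks of $M_j^{-1}$ are bounded by the corresponding entries of $N_j^{-1}$. Hence $\|M_j^{-1}\|_2\le\|N_j^{-1}\|_2$, and
$$
\sigma_{\min}(N_j)\le\tau_j\le\tau_{j-1}\le\sigma_{\max}(N_j).
$$
The characteristic polynomial of $N_j^TN_j$ is therefore nonpositive at $\tau_j^2$. With $z_j=\log(\tau_{j-1}/\tau_j)\ge0$, this reads
$$
\|b_j\|^2\ge\frac{(\tau_{j-1}^2-\tau_j^2)(t_j^2-\tau_j^2)}{\tau_j^2}
=\tau_j^2-\tau_{j-1}^2+t_j^2(\mathrm e^{2z_j}-1).\tag{3.3}
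$$

(ii) *Summation.* We use $|K_{jj}|^2\ge(1-t_j)^2$ and sum over the columns. The terms $\tau_j^2-\tau_{j-1}^2$ telescope, and so
$$
\|K\|_F^2\ge s^2+1-2t_1+\sum_{j=2}^n\bigl(1-2t_j+t_j^2\mathrm e^{2z_j}\bigr).\tag{3.4}
$$
Since $\sum z_j=\log(t_1/s)\ge\log(t_1/d)\ge0$, we can choose $0\le y_j\le z_j$ with $\sum y_j=\log(t_1/d)$. Taking $t=t_j\mathrm e^{y_j}$ in the definition of $h_\theta(z_j-y_j)$ gives
$$
1-2t_j+t_j^2\mathrm e^{2z_j}\ge h_\theta(z_j-y_j)+2t_j(\mathrm e^{y_j}-1)\ge h_\theta(z_j-y_j)+2t_1y_j.
$$
Now $t_1\log(t_1/d)\ge t_1-d$ and $\sum(z_j-y_j)=\log(d/s)$. Thus (3.4) and Lemma 3.1 yield
$$
\|K\|_F^2\ge s^2+1-2d+\sum_{j=2}^nh_\theta(z_j-y_j)\ge\Phi_n(s,\theta).
$$

(iii) *Equality.* We use successive $2\times2$ steps, as in Horn's construction [12]. Let $s=s_n(r,\theta)$, let $m$ attain the minimum in (3.2), and put
$$
x=\frac1m\log\frac ds,\qquad t=\max(d,\mathrm e^{-2x}),\qquad\tau_j=d\,\mathrm e^{-(j-1)x}.
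$$
Start from $M_1=(d)$. Suppose that $M_{j-1}$ is real and has smallest singular value $\tau_{j-1}$. Form $M_j$ with last diagonal entry $t$, taking $b_j$ along a real left singular vector for $\tau_{j-1}$. Choose its length to give equality in (3.3), with $t_j=t$. This is possible because $\tau_j\le\tau_{j-1}\le t$.

The singular values of $M_j$ are the other singular values of $M_{j-1}$, together with those of $N_j$. The latter are $\tau_j$ and $t\mathrm e^x$. Hence $\sigma_{\min}(M_j)=\tau_j$.

Let $K=(I-M_{m+1})\oplus0$, of order $n$. Then $\sigma_{\min}(I-K)=s$, and $\rho(K)=\theta$ because $d\le t\le1$. Equality holds in (3.4) for the first block, so $\|K\|_F^2=\Phi_n(s,\theta)=r^2$. ∎

**Corollary 3.3 (Dimension-free form).** *Let $\gamma(\theta)=\inf_{x>0}h_\theta(x)/x$. Then $\gamma(\theta)\ge2(1-\theta)$, and for $r\ge\theta$,*
$$
\sup_{n\ge2}\frac1{s_n(r,\theta)}\le C(r,\theta):=\frac1{1-\theta}\exp\frac{r^2+1-2\theta}{\gamma(\theta)}.
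$$
*For fixed $\theta$, the ratio of the two sides tends to 1 as $r\to\infty$.*

*Proof.* The bound on $\gamma$ follows from (3.1). With $L=\log(d/s)$ we have $\Phi_n(s,\theta)\ge2\theta-1+\gamma L$, which gives the inequality.

We claim that $\inf_{m\ge1}m\,h_\theta(L/m)=\gamma L+o(1)$ as $L\to\infty$. For $\theta=0$, let $m\to\infty$. For $\theta>0$, the function $h_\theta(x)/x$ tends to 2 from below as $x\to0$ and to infinity as $x\to\infty$. It therefore has a minimizer $x_*>0$, where its derivative vanishes. Taking $m$ nearest to $L/x_*$ gives $L/m=x_*+O(1/L)$ and proves the claim.

Given $\eta>0$, put $s=\mathrm e^\eta/C(r,\theta)$. The claim shows that $\inf_n\Phi_n(s,\theta)=r^2-\gamma\eta+o(1)$ as $r\to\infty$. For large $r$ there is thus an $n$ with $s_n(r,\theta)<s$. ∎

Direct calculation gives $\gamma(0)=2$ and $\gamma(1/2)=\mathrm e/2$.

## 4. Optimal lower bound for complex structures

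**Theorem 4.1 (Least structured $\varepsilon$-stability radius).** *Let $n\ge2$. For every Hurwitz matrix of order $n$ and every complex-linear structure,*
$$
\varepsilon_\delta\ge\varepsilon_\star\,s_n(\delta/\varepsilon_\star,\delta/\delta_\star),\qquad0\le\delta<\delta_\star.\tag{4.1}
$$
*Moreover, let $0<\varepsilon<\varepsilon_\star\le\delta_\star\le\infty$ be prescribed, with $\varepsilon_\star$ finite. The equation*
$$
\Phi_n(\varepsilon/\varepsilon_\star,\delta/\delta_\star)=(\delta/\varepsilon_\star)^2,
\qquad0<\delta\le(1-\varepsilon/\varepsilon_\star)\,\delta_\star,\tag{4.2}
$$
*has exactly one solution. This solution is the minimum of $\delta_\varepsilon$ over all Hurwitz matrices of order $n$ and complex-linear structures that have the prescribed radii $\varepsilon_\star$ and $\delta_\star$.*

*Proof.* Lemma 2.1 and Theorem 3.2 give (4.1).

Put $s=\varepsilon/\varepsilon_\star$. At $\delta=0$, the left side of (4.2) exceeds the right side. If $\delta_\star<\infty$, then at the other endpoint the left side equals $(\delta/\delta_\star)^2\le(\delta/\varepsilon_\star)^2$. If $\delta_\star=\infty$, the left side is constant. In both cases a solution exists.

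Let $\delta$ be any solution, and write $r=\delta/\varepsilon_\star$ and $\theta=\delta/\delta_\star$. Then $s_n(r,\theta)=s$. By (4.1), every admissible pair $(A,\mathcal S)$ has $\delta_\varepsilon\ge\delta$.

Now take the extremal matrix $K$ of Theorem 3.2, and set
$$
A=-\varepsilon_\star I,\qquad\mathcal S=\mathbb CK.
$$
The two radii of this pair are $\varepsilon_\star$ and $\varepsilon_\star\|K\|_F/\rho(K)=\delta_\star$. Suppose that it had $\delta_\varepsilon>\delta$. Then $\|(I-zK)^{-1}\|_2\le1/s$ on a disc $|z|<R$ with $R>1$, with equality at $z=1$. By the maximum principle this norm would be constant. But its value at $z=0$ is $1<1/s$.

Hence $\delta_\varepsilon=\delta$ for this pair. Every solution of (4.2) thus equals the minimum, which also proves uniqueness. ∎

Combining (1.1), (4.1) and Corollary 3.3 gives the following bound.

**Corollary 4.2 (Transient bound from the two radii).** *Let $\mathcal S$ be complex-linear and $\delta<\delta_\star$. For all $\Delta\in\mathcal S$ with $\|\Delta\|_F\le\delta$, the solution of $y'=(A+\Delta)y+f$, $y(0)=0$, satisfies*
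$$
\|y\|_{L^2(0,\infty)}\le\frac{C(\delta/\varepsilon_\star,\delta/\delta_\star)}{\varepsilon_\star}\,\|f\|_{L^2(0,\infty)}.
$$

For $\delta=\delta_\star/2$ the constant is $2\varepsilon_\star^{-1}\exp\bigl(\delta_\star^2/(2\mathrm e\,\varepsilon_\star^2)\bigr)$. It involves neither $n$ nor $\|A\|$.

**Remark 4.3.** Whenever $\delta_\star>\varepsilon_\star$, the gain over (1.2) is bounded below independently of $n$. Indeed, $h_\theta(x)\ge2dx$ shows that the solution of (4.2) satisfies
$$
r^2\ge(1-s)^2+2\bigl(d\log(d/s)-d+s\bigr).
$$
This inequality does not involve $n$. It fails at and near $r=1-s$, because $d>s$ there.

The Frobenius norm is essential. For $A=-I$ and $\mathcal S=\mathbb CJ_n$, with $J_n$ the nilpotent Jordan block, we have $\delta_\star=\infty$. Yet $\|J_n\|_2=1$ and $\sigma_{\min}(I-\delta J_n)\to1-\delta$ as $n\to\infty$, for $0\le\delta\le1$.

## 5. Trade-off curves of real structures

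### 5.1. Matrices with an almost rank-1 resolvent

Call a nonzero rational function $G$ *admissible* if it has real coefficients, has no poles in $\mathbb H$, and vanishes at infinity. Its *range* is the compact set $\mathcal G=G(\mathbb H)\cup\{0\}$. Define
$$
f_G(\delta)=\inf\{|1/g-x|:\ g\in\mathcal G\setminus\{0\},\ x\in[-\delta,\delta]\}.
$$

**Lemma 5.1 (Realization).** *Let $T>0$, and let $G$ be admissible of degree $k$, with no real number of modulus at least $1/T$ in its range. For every $n\ge k+2$ and $\eta>0$ there is a Hurwitz matrix $A\in\mathbb R^{n\times n}$ such that, for every corner structure,*
$$
\delta_\star>T,\qquad|\varepsilon_\delta-f_G(\delta)|\le\eta\quad(0\le\delta\le T).
$$

*Proof.* Write $G(\lambda)=c^T(\lambda I-A_0)^{-1}b$ with real data and $A_0$ Hurwitz of order $n-2$, padding a minimal realization if necessary. For $\tau>0$ and $N\ge1$ put
$$
B=\begin{pmatrix}-1/\tau&c^T/\tau&0\\0&A_0&b/\tau\\0&0&-1/\tau\end{pmatrix},\qquad
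D=\operatorname{diag}(N^{1/2},1,\dots,1,N^{-1/2}),
$$
and $A=N\,DBD^{-1}$. The $(1,n)$ entry of $(\lambda I-B)^{-1}$ is $G(\lambda)/(1+\tau\lambda)^2$, and all entries are bounded on $\mathbb H$. For fixed $\tau$ we therefore have, uniformly on $\mathbb H$,
$$
(N\lambda I-A)^{-1}=\frac{G(\lambda)}{(1+\tau\lambda)^2}\,e_1e_n^T+O(N^{-1/2}).
$$
Since $G(\infty)=0$, the scalar factor tends to $G$ uniformly as $\tau\to0$. By choosing first $\tau$ and then $N$, we make $R(\lambda)=(N\lambda I-A)^{-1}$ uniformly as close to $G(\lambda)e_1e_n^T$ as we wish.

Let $R_0=g\,e_1e_n^T$ with $g\in\mathcal G$. Let $\Delta$ be real with $\|\Delta\|_F\le T$, and put $x=\Delta_{n1}$. Then
$$
\det(I-R_0\Delta)=1-gx\ne0,\qquad(I-R_0\Delta)^{-1}R_0=\frac g{1-gx}\,e_1e_n^T.
$$
These pairs $(R_0,\Delta)$ form a compact set. The map $(R,\Delta)\mapsto(I-R\Delta)^{-1}R$ is thus defined and uniformly continuous near it, and for $R=R(\lambda)$ its value is $(N\lambda I-A-\Delta)^{-1}$.

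It follows that all these matrices $A+\Delta$ are Hurwitz, so $\delta_\star>T$. Their resolvent norms at $N\lambda$ are uniformly close to $|G(\lambda)/(1-xG(\lambda))|$.

On the ball of radius $\delta$ in a corner structure, $x$ takes exactly the values in $[-\delta,\delta]$. Hence $1/\varepsilon_\delta$ is uniformly close to $1/f_G(\delta)$. Since $f_G$ is bounded, the assertion follows. ∎

The proof tolerates a small change of $A$, so we may also require $A_{n1}\ne0$. The real sparsity pattern of $A$ itself, which is the main structure in the experiments of [8], is then a corner structure.

### 5.2. Characterization

**Theorem 5.2 (Possible curves).** *For $f:[0,\infty)\to[0,\infty)$ the following are equivalent.*

1. *$f$ is a pointwise limit of trade-off curves, with arbitrary dimensions and structures.*
2. *$f$ is nonincreasing and $f(\delta)^2-\delta^2$ is concave.*
3. *For all $T,\eta>0$ there is a real Hurwitz matrix, of some order, such that every corner structure has $\delta_\star>T$ and $|\varepsilon_\delta-f(\delta)|\le\eta$ on $[0,T]$.*

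*Proof.* Clearly 3 implies 1, and Lemma 2.2 shows that 1 implies 2. Assume 2. Adding a small positive constant to $f^2$ preserves 2 and changes $f$ uniformly little, so we may assume $f>0$.

Extend $f$ evenly to $\mathbb R$. The function $f(x)^2-x^2$ is concave and nonincreasing on $[0,\infty)$, hence concave on $\mathbb R$. In particular $f$ is continuous.

(i) *Representation as a distance.* Let
$$
\Omega=\bigcup_{x\in[-T,T]}\{w\in\mathbb C:|w-x|\le f(x)\}.
$$
We claim that
$$
\operatorname{dist}([-\delta,\delta],\mathbb C\setminus\Omega)=f(\delta),\qquad0\le\delta\le T.\tag{5.1}
$$
If $w\notin\Omega$ and $x\in[-\delta,\delta]$, then $|w-x|>f(x)\ge f(\delta)$. Conversely, a supporting line to $f(x)^2-x^2$ at $\delta$ provides real numbers $a,b$ with
$$
f(x)^2\le(x-a)^2+b\qquad(x\in\mathbb R),
$$
and with equality at $x=\delta$. Taking $x=a$ shows that $b>0$. The points $a+\mathrm iy$ with $y>\sqrt b$ lie outside $\Omega$, and their distance to $\delta$ tends to $f(\delta)$ as $y\downarrow\sqrt b$. This proves (5.1).

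(ii) *Rational approximation.* The set $\Omega$ is compact, connected and symmetric about the real axis. It contains $[-T,T]$ and a neighborhood of 0. Every point outside it can be joined to infinity by a vertical ray that avoids it. Consequently
$$
U=\{1/w:w\notin\Omega\}\cup\{0\}
$$
is a bounded, symmetric, simply connected domain. It contains no real number of modulus at least $1/T$.

Let $\varphi$ be the Riemann map of the unit disc onto $U$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry its Taylor coefficients are real. For $j\ge2$, choose a nonconstant Taylor polynomial $p_j$ of $\varphi((1-1/j)\zeta)$ that approximates this function within $1/j$ on the closed disc and maps that disc into $U$. Then
$$
G_j(\lambda)=p_j\Bigl(\frac{1-\lambda}{(1+\lambda)(1+\lambda/j)}\Bigr)
$$
is admissible, with range in $U$.

For $\operatorname{Re}\lambda>0$ we have $G_j(\lambda)\to\varphi((1-\lambda)/(1+\lambda))$, and these limits exhaust $U$. By (5.1), $f_{G_j}\to f$ pointwise on $[0,T]$. The convergence is uniform because each $f_{G_j}$ is 1-Lipschitz. Lemma 5.1 now gives 3. ∎

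The function $\max(1-\delta,0)$ is the trade-off curve of $A=-1$, $\mathcal S=\mathbb R$. By Theorem 5.2 it is also a limit of curves with $\delta_\star\to\infty$. For real structures, therefore, no finite lower bound on $\delta_\star/\varepsilon_\star$ yields a dimension-free improvement of (1.2).

## 6. Real structures in fixed dimension

In each fixed dimension an improvement does exist, but it can be exponentially small.

**Theorem 6.1 (Exponentially small improvement).**

(a) *Let $A\in\mathbb C^{n\times n}$ be Hurwitz and $\mathcal S$ real-linear, with $\delta_\star\ge2\varepsilon_\star$. With $\eta_n=\mathrm e^{-8n}/(5000n^2)$,*
$$
\varepsilon_\delta^2\ge(\varepsilon_\star-\delta)^2+\eta_n^2\,\varepsilon_\star\delta,\qquad0\le\delta\le\varepsilon_\star.
$$

(b) *Let $\kappa\ge2$ and $n\ge20\kappa$. There is a Hurwitz matrix $A\in\mathbb R^{n\times n}$ such that every corner structure has $\delta_\star\ge\kappa\varepsilon_\star$ and*
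$$
\varepsilon_\delta\le\varepsilon_\star-\delta+5\,\mathrm e^{-n/(6\kappa)}\varepsilon_\star,\qquad0\le\delta\le\varepsilon_\star.
$$

### 6.1. Proof of the lower bound

The argument is a version of Bode's relation between gain and phase [2]. Where $A+\Delta$ is close to instability, the hypothesis on $\delta_\star$ restricts the phase of a certain determinant. This keeps its logarithmic slope below 1 in modulus. The logarithmic slope of a rational function is close to an integer on most scales, so here it must usually be close to zero.

Scale so that $\varepsilon_\star=1$. Fix $\Delta\in\mathcal S$ with $\|\Delta\|_F<1$, so that $A+\Delta$ is Hurwitz, and fix $\lambda_0\in\mathbb H$. With $K$ as in Lemma 2.1, we have $\|K\|_F<1$ on $\mathbb H$. Put
$$
\sigma(\lambda)=\sigma_{\min}(I-K(\lambda)),\qquad
q(\lambda)=\det(I-K(\lambda))=\frac{\det(\lambda I-A-\Delta)}{\det(\lambda I-A)},
$$
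and let $\beta=1/(10n)$ and $c=\beta^2/38$. For every unit vector $v$,
$$
\|K-vv^*\|_F^2\le2\operatorname{Re}(1-v^*Kv).\tag{6.1}
$$

(i) *Comparison of $q$ and $\sigma$.* Suppose that $\sigma(\lambda)\le c$, and let $v$ be a corresponding right singular vector. By (6.1), $\|K-vv^*\|_2\le\beta$. The $n-1$ largest singular values of $I-K$ thus lie in $[1-\beta,1+\beta]$, and
$$
0.9\,\sigma(\lambda)\le|q(\lambda)|\le\mathrm e^{0.1}\sigma(\lambda).\tag{6.2}
$$

(ii) *Bound on the slope.* We claim that
$$
t>0,\quad\sigma(\lambda_0+t)\le c
\quad\Longrightarrow\quad
\Bigl|\frac{t\,q'(\lambda_0+t)}{q(\lambda_0+t)}\Bigr|\le\frac23.\tag{6.3}
$$
Take $v$ as in (i) at the point $\lambda_0+t$, and put $\lambda(\zeta)=\lambda_0+t(1+\zeta)/(1-\zeta)$ for $|\zeta|<1$. The harmonic function $\operatorname{Re}(1-v^*K(\lambda(\zeta))v)$ is positive, and at most $c$ at $\zeta=0$. By Harnack's inequality it is at most $19c$ for $|\zeta|\le0.9$. On this smaller disc, (6.1) gives $\|K-vv^*\|_2\le\beta$.

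By the Bauer–Fike theorem and continuity of eigenvalues, $K(\lambda(\zeta))$ has one simple eigenvalue $\mu(\zeta)$ within $\beta$ of 1. Its other eigenvalues have modulus at most $\beta$. Since $\delta_\star\ge2$ and $|\mu|\ge0.9$, Lemma 2.1 shows that $\mu$ is never real. Also $|\mu|<1$. The continuous function $1-\mu(\zeta)$ therefore stays in a single open quadrant.

The other factors of $q$ change its argument by at most $n\arcsin\beta\le\pi/20$ in either direction. A branch of $\log q(\lambda(\zeta))$ thus maps $|\zeta|<0.9$ into a horizontal strip of width $W=0.6\pi$. By the Schwarz lemma, its derivative at 0 has modulus at most $2W/(0.9\pi)=4/3$. Since $\lambda'(0)=2t$, this proves (6.3).

(iii) *Integration over scales.* Suppose that $\sigma(\lambda_0)<c$. Since $\sigma(\lambda_0+t)\to1$ as $t\to\infty$, there is a first $t_1>0$ with $\sigma(\lambda_0+t_1)=c$. Factoring $q$ gives
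$$
\psi(t):=\operatorname{Re}\frac{t\,q'(\lambda_0+t)}{q(\lambda_0+t)}
=\sum_{j=1}^{2n}\pm\operatorname{Re}\frac t{t+w_j},\qquad\operatorname{Re}w_j>0.
$$
Since $|t+w_j|\ge\max(t,|w_j|)$, the $j$th term is within $\min(t/|w_j|,|w_j|/t)$ of an integer. The integral of this bound over $(0,\infty)$ with respect to $dt/t$ is 2.

On $(0,t_1]$ we have $|\psi|\le2/3$, and hence $|\psi|\le2\operatorname{dist}(\psi,\mathbb Z)$. Therefore
$$
\log\frac{|q(\lambda_0+t_1)|}{|q(\lambda_0)|}=\int_0^{t_1}\psi(t)\,\frac{dt}t\le8n.
$$
Applying (6.2) at both ends yields
$$
\sigma(\lambda_0)\ge0.9\,\mathrm e^{-0.1}c\,\mathrm e^{-8n}\ge\eta_n.
$$
This conclusion is trivial if $\sigma(\lambda_0)\ge c$.

By Lemma 2.1 and continuity in $\Delta$, the trade-off curve is at least $\eta_n$ at $\delta=1$. Lemma 2.2 then gives
$$
\varepsilon_\delta^2-\delta^2\ge(1-\delta)+\delta(\eta_n^2-1),\qquad0\le\delta\le1,
$$
which is (a). ∎

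### 6.2. Construction of the example

We use a product with geometrically spaced zeros and poles, a standard way to obtain nearly constant phase [14]. Put
$$
k=\lfloor(n-4)/2\rfloor,\qquad\phi=1/\kappa,\qquad\alpha=\phi/3,\qquad T=3\kappa/2,
$$
$$
p(\lambda)=\prod_{j=1}^k\frac{\lambda+\mathrm e^{-j-\alpha}}{\lambda+\mathrm e^{-j}},\qquad\xi=p(0)=\mathrm e^{-k\alpha}.
$$
The assumptions on $n$ and $\kappa$ give $\xi\le\mathrm e^{5/12}\mathrm e^{-n/(6\kappa)}<0.06$.

On $\mathbb H$ we have $0<|p|\le1$, and $p(\infty)=1$. For real $\omega\ne0$,
$$
|\arg p(\mathrm i\omega)|=\int_0^\alpha\sum_{j=1}^k\frac{du}{2\cosh(u+j+\log|\omega|)}\le\frac{\pi+1}2\,\alpha<\phi.
$$
Here the sum of a unimodal function over integers was bounded by its integral plus its maximum. By the maximum principle, $|\arg p|<\phi$ on $\mathbb H$.

Thus $\mathrm e^{-\mathrm i\phi}p$ takes its values in the open fourth quadrant, and
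$$
F=\frac{1-\mathrm e^{-\mathrm i\phi}p}{1+\mathrm e^{-\mathrm i\phi}p}
$$
maps $\mathbb H$ into the open upper half of the unit disc. Moreover,
$$
|F(\infty)|=\tan(\phi/2)<1/T,\qquad|1/F(0)-1|\le\frac{2\xi}{1-\xi}<2.2\,\xi.
$$

Let $U$ be the open unit disc with the real points of modulus at least $1/T$ removed, and put $F_1(\lambda)=F(\lambda)/(1+\tau\lambda)$. For small $\tau>0$, the compact set $F_1(\mathbb H)\cup\{0\}$ lies in $U$. Indeed, $|F_1|\le|F|<1/T$ outside a fixed compact subset of $\mathbb H$, and $F_1\to F$ uniformly on that subset as $\tau\to0$.

To obtain real coefficients, set
$$
G(\lambda)=F_1(\lambda-\mathrm i\omega)+\overline{F_1(\bar\lambda-\mathrm i\omega)}.
$$
At every $\lambda\in\mathbb H$, one of the two arguments of $F_1$ has modulus at least $\omega$. That term is uniformly small for large $\omega$, while the other lies in a fixed compact subset of $U$. For large $\omega$, the function $G$ is therefore admissible, with range in $U$ and degree at most $2k+2\le n-2$. It also satisfies $|1/G(\mathrm i\omega)-1|<2.5\,\xi$.

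Consequently $f_G(0)>1$ and $f_G(\delta)\le\max(1-\delta,0)+2.5\,\xi$. Lemma 5.1 provides a real matrix of order $n$ such that, for every corner structure,
$$
1\le\varepsilon_\star\le1+3\xi,\qquad\delta_\star>T,\qquad
\varepsilon_\delta\le\max(1-\delta,0)+3\xi\quad(0\le\delta\le T).
$$
Since $1+3\xi<3/2$ and $3\xi\le5\,\mathrm e^{-n/(6\kappa)}$, this proves (b). ∎

### 6.3. Consequence for the radius

**Corollary 6.2 (Order of the improvement).** *Fix $\kappa\ge2$ and $0<s<1$, and let $\varepsilon=s\varepsilon_\star$. Over all Hurwitz matrices of order $n$ and real-linear structures with $\delta_\star\ge\kappa\varepsilon_\star$,*
$$
\inf\frac{\delta_\varepsilon-(\varepsilon_\star-\varepsilon)}{\varepsilon_\star}=\mathrm e^{-\Theta(n)}\qquad(n\to\infty).
$$
*The same order holds for real $A$ with any fixed choice of corner structure in each dimension.*

*Proof.* Scale so that $\varepsilon_\star=1$. At $\delta=1-s$, Theorem 6.1(a) and $\varepsilon_\delta+s\le2$ give $\varepsilon_\delta-s\ge\eta_n^2(1-s)/2$. The Lipschitz property then yields
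$$
\delta_\varepsilon\ge(1-s)(1+\eta_n^2/2).
$$
Once $5\,\mathrm e^{-n/(6\kappa)}<s$, the example in (b) has $\delta_\varepsilon\le1-s+5\,\mathrm e^{-n/(6\kappa)}$. ∎

## 7. An example in closed form

We return to the situation of section 1.4, with $\varepsilon_\star=\delta=1$ and $\delta_\star\ge2$.

For a complex-linear structure, Lemma 2.1 and Theorem 3.2 apply with $r=1$ and $\theta=1/2$. Let $s=\sin(\pi/12)$ and $L=\log(1/(2s))$, so that $x_0<L<2x_0$. In (3.2), the term $m=1$ is
$$
h_{1/2}(L)=\frac1{16s^2}=1-s^2<0.94.
$$
For $m\ge2$ the term is $m(1-\mathrm e^{-2L/m})\ge2(1-2s)>0.96$. Hence $\Phi_n(s,1/2)=1$ for every $n\ge2$, and the constant in (1.1) is at most
$$
1/\sin(\pi/12)=\sqrt6+\sqrt2\approx3.86.
$$
This value is attained by
$$
A=-I_2,\qquad\mathcal S=\mathbb C\begin{pmatrix}1&\sqrt2\\0&1\end{pmatrix},
$$
and in higher dimensions by $A=-I_n$ with the structure padded by zeros.

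For real-linear structures and $n\ge40$, Theorem 6.1 places the worst value of the same constant between $\mathrm e^{n/12}/5$ and $5000\,n^2\mathrm e^{8n}$. For $n=300$ it exceeds $10^{10}$, even if only one real entry is perturbed.
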